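# SUMS OF COPOSITIVE MATRICES WITH FEW POSITIVE OR FEW NEGATIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copositivity is easy to check for a matrix with one positive or one negative eigenvalue. This paper determines how well the $n\times n$ copositive cone is approximated by sums of copositive matrices, each having at most $k$ positive or at most $k$ negative eigenvalues. If $n/k$ exceeds an absolute constant, then the multiple of the identity that must be added to a copositive matrix with unit diagonal to obtain such a sum is $\Theta(n/k)$ in the worst case. Moreover, the resulting bound on the stability number of a graph has worst-case ratio $(n/k)^{1-o(1)}$ as $n/k\to\infty$. Both rates are already attained using principal submatrices of order $2k+1$ and positive semidefinite matrices. The lower bounds need no complexity assumption.

**Key words.** Copositive matrices, Inertia, Diagonal scaling, Stability number.

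**AMS subject classifications.** 15B48, 15A63, 90C27.

## 1. Introduction.

A real symmetric matrix $A$ of order $n$ is called copositive when $x^TAx\ge0$ for every $x\in\mathbb R^n_+$. These matrices form the copositive cone $\mathcal C$, and deciding membership in $\mathcal C$ is co-NP-complete [12]. The cone encodes, for instance, the stability number of a graph $G$ with adjacency matrix $A_G$. By [3],
$$\alpha(G)=\min\{t\mid t(I+A_G)-J\in\mathcal C\},\tag{1.1}$$
where $J$ is the all-ones matrix.

Jargalsaikhan [8] found two tractable spectral classes. An indefinite copositive matrix with one positive eigenvalue is nonnegative, and copositivity of a matrix with one negative eigenvalue is decided by two convex problems. As noted in [8], the convexity behind these results is lost when there are more eigenvalues of each sign. Chen and Xia [2] recently proved that the decision problem is co-NP-complete with two negative eigenvalues.

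Suppose nevertheless that the results of [8] could be extended from one eigenvalue to $k$ eigenvalues, at whatever computational cost. We could then certify copositivity of every sum of the matrices covered. We ask how much of $\mathcal C$ this would reach.

**Definition 1.1.** Let $\iota(A)$ be the smaller of the number of positive eigenvalues and the number of negative eigenvalues of $A$, counted with multiplicity. For an integer $k\ge1$, let $\mathcal C_k$ be the closure of the set of finite sums of copositive matrices $A$ with $\iota(A)\le k$. Let $\vartheta_k(G)$ be the upper bound on $\alpha(G)$ obtained by replacing $\mathcal C$ with $\mathcal C_k$ in (1.1).

The matrices studied in [8] are exactly those with $\iota(A)=1$. The cone $\mathcal C_k$ contains all positive semidefinite matrices. It also contains every copositive matrix that vanishes outside a principal submatrix of order at most $2k+1$, and hence all nonnegative symmetric matrices. Since $\iota(P^TAP)\le\iota(A)$ for any rectangular $P$, we have
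$$A\in\mathcal C_k,\quad P\ge0\text{ entrywise}\quad\Longrightarrow\quad P^TAP\in\mathcal C_k.\tag{1.2}$$

In this paper, we show that these obvious members essentially account for the worst-case strength of $\mathcal C_k$. They give $\vartheta_k(G)\le\lceil n/(2k+1)\rceil\,\alpha(G)$ for every graph on $n$ vertices. Conversely, whenever $\nu=n/k$ exceeds an absolute constant, we obtain a graph on $n$ vertices with
$$\vartheta_k(G)\ge \nu\, e^{-O(\sqrt{\ln\nu\,\ln\ln\nu})}\,\alpha(G)$$
(Theorem 4.3). In particular, a constant approximation ratio requires $k$ to be proportional to $n$.

Furthermore, $A+\frac n{2k}I\in\mathcal C_k$ for every copositive $A$ with unit diagonal. For $n/k$ above an absolute constant, we show that this shift is optimal up to a constant factor (Theorem 4.4).

The closest earlier lower bounds concern semidefinite relaxations. Feige [5] proved a gap of $n/2^{O(\sqrt{\log n})}$ for the Lovász theta function. Tulsiani [15], building on Grigoriev [7] and Schoenebeck [14], proved a gap of $n/2^{O(\sqrt{\log n\log\log n})}$ after $2^{\Omega(\sqrt{\log n\log\log n})}$ rounds of the Lasserre hierarchy. The corresponding approximations of $\mathcal C$ are Parrilo's cones [13],
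$$\mathcal K^{(r)}=\Big\{A\ \Big|\ \Big(\sum_it_i^2\Big)^r\sum_{i,j}A_{ij}t_i^2t_j^2\text{ is a sum of squares of polynomials}\Big\}.$$
Such bounds do not cover even $\mathcal C_2$. This cone is contained in no $\mathcal K^{(r)}$ for $n=5$ by [4], and it is not contained in their union for $n=6$ by [10]. We know of no earlier lower bound on the approximation ratio of $\mathcal C_k$ for $k\ge2$. Our bound on the ratio holds for the larger cone $\mathcal C_k+\mathcal K^{(k)}$ as well.

The graphs and local distributions in Section 3 are a variant of those in [15]. The new ingredients are a spectral inequality for copositive matrices with $\iota(A)\le k$, proved in Section 2, and its use in Section 4 to construct a matrix in the dual cone of $\mathcal C_k$.

Throughout, $\langle A,B\rangle=\operatorname{tr}(AB)$, inequalities between vectors are entrywise, and $\preceq$ is the positive semidefinite order. For symmetric $B$, we write $B=B_+-B_-$, where $B_\pm\succeq0$ and $B_+B_-=0$.

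## 2. Copositive matrices with at most $k$ positive or at most $k$ negative eigenvalues.

Let $A$ be an indefinite copositive matrix with one positive eigenvalue, so that $A$ is nonnegative by [8, Theorem 2.3]. Suppose that $x$ and $Ax$ are positive vectors, and put
$$z_i^2=\frac{x_i(Ax)_i}{x^TAx},\qquad D=\operatorname{Diag}(x_i/z_i),\qquad B=DAD.$$
Then the positive unit vector $z$ is a Perron vector of $B$ with eigenvalue $x^TAx$. As $\operatorname{tr}B\ge0$, it follows that $\operatorname{tr}B_-\le x^TAx$.

This section shows that a version of this inequality survives whenever $\iota(A)\le k$. The Perron vector is replaced by the following scaling, which is in the spirit of Lewis's change of density [11].

**Proposition 2.1.** *Let $A$ be symmetric with $\iota(A)\le k$, and let $x\in\mathbb R^n_+$. There is a positive unit vector $z$, with $z_i^2\ge1/(2n)$ for all $i$, that has the following property. If $D=\operatorname{Diag}(x_i/z_i)$ and $B=DAD$, then the orthogonal projector $\Pi$ onto the range of one of $B_+$, $B_-$ satisfies*
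$$\Pi_{ii}\le2kz_i^2\quad\text{for all }i.\tag{2.1}$$

*Proof.* Put $A'=\operatorname{Diag}(x)A\operatorname{Diag}(x)$. Choose a sign such that $A'$ has $r\le k$ eigenvalues of that sign. Consider the compact convex set of vectors $\mu$ with $\sum_i\mu_i=1$ and $\mu_i\ge1/(2n)$. Let $\Pi(\mu)$ be the spectral projector of $\operatorname{Diag}(\mu)^{-1/2}A'\operatorname{Diag}(\mu)^{-1/2}$ for the eigenvalues of the chosen sign. The inertia does not depend on $\mu$, so $\Pi(\mu)$ is continuous and has trace $r$.

If $r=0$, take any $\mu$. Otherwise, Brouwer's theorem gives a $\mu$ with
$$\mu_i=\frac1{2n}+\frac{\Pi(\mu)_{ii}}{2r}\quad\text{for all }i.$$
In both cases, $z_i=\sqrt{\mu_i}$ is as required. $\square$

We will test copositivity of $B$ on random vectors. They must be truncated to remain nonnegative, and the next proposition bounds the truncation error in every direction.

We use the Poincaré inequality for Poisson variables [9, Theorem 18.7]. If $Z_1,\dots,Z_n$ are independent Poisson variables with means $\lambda_j$, and $F=F(Z_1,\dots,Z_n)$ is square integrable, then
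$$\operatorname{Var}F\le\sum_j\lambda_j\,\mathbb E(\Delta_jF)^2,\tag{2.2}$$
where $\Delta_jF$ is the change in $F$ when $Z_j$ is increased by one.

**Proposition 2.2.** *Let $z$ be a positive vector, and let $\Pi$ be an orthogonal projector satisfying (2.1). Let $s\ge4k$ and $\eta=4e^{-s/(32k)}$. There are random vectors $\zeta,\xi$ with mean zero such that*
$$\zeta\ge-z,\qquad-3z\le\Pi\zeta-\xi\le3z,\qquad\mathbb E\,\zeta\zeta^T=\frac1sI,\qquad\mathbb E\,\xi\xi^T\preceq\frac\eta sI.$$

*Proof.* Take independent Poisson variables $Z_j$ with means $\lambda_j=sz_j^2$, and set $\zeta_j=(Z_j-\lambda_j)/(sz_j)$. The assertions about $\zeta$ alone are immediate. Write
$$u_i:=\frac{(\Pi\zeta)_i}{z_i}=\sum_j\beta_{ij}(Z_j-\lambda_j),\qquad\beta_{ij}=\frac{\Pi_{ij}}{sz_iz_j},\qquad b=\frac{2k}s\le\frac12.$$
From (2.1), $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}$, we get $|\beta_{ij}|\le b$ and $\sum_j\lambda_j\beta_{ij}^2\le b$. Since $e^t-1-t\le t^2$ for $|t|\le1$, we have for $\theta=\pm1/(4b)$
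$$\mathbb E\,e^{\theta u_i}=\exp\Big(\sum_j\lambda_j\big(e^{\theta\beta_{ij}}-1-\theta\beta_{ij}\big)\Big)\le e^{1/(16b)}.$$
Markov's inequality gives
$$\Pr(|u_i|\ge1/2)\le2e^{-1/(16b)}=\eta/2.\tag{2.3}$$

Let $\psi$ be the odd function with $\psi'(t)=\min\{1,\max\{0,|t|-1\}\}$. It vanishes on $[-1,1]$, its derivative is 1-Lipschitz, and $|t-\psi(t)|\le3/2$. Define
$$\xi_i=z_i\big(\psi(u_i)-\mathbb E\psi(u_i)\big).$$
As $\mathbb Eu_i=0$, we have $|(\Pi\zeta-\xi)_i|\le3z_i$.

It remains to bound the variance of $F=a^T\xi$ for $a\in\mathbb R^n$. Let $\tilde a_i=a_i$ if $|u_i|\ge1/2$, and $\tilde a_i=0$ otherwise. Increasing $Z_j$ by one adds $\beta_{ij}$ to $u_i$, which leaves $\psi(u_i)$ unchanged if $|u_i|<1/2$. In any case,
$$|\psi(u_i+\beta_{ij})-\psi(u_i)-\psi'(u_i)\beta_{ij}|\le\beta_{ij}^2/2.$$
Therefore,
$$sz_j|\Delta_jF|\le\Big|\sum_i\Pi_{ij}\tilde a_i\psi'(u_i)\Big|+\sum_iR_{ij}|\tilde a_i|,\qquad R_{ij}:=\frac{\Pi_{ij}^2}{2sz_iz_j}.$$
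The matrix $R$ is symmetric and nonnegative, and $(Rz)_i=\Pi_{ii}/(2sz_i)\le z_i/4$. So its spectral norm is at most $1/4$. Taking Euclidean norms over $j$ yields
$$s\sum_j\lambda_j(\Delta_jF)^2\le(5/4)^2\|\tilde a\|^2\le2\|\tilde a\|^2.$$
By (2.2) and (2.3), $\operatorname{Var}F\le\eta\|a\|^2/s$. $\square$

From now on, let $1\le k\le n$ and
$$\kappa:=2048\,k\ln(32n/k).$$
Propositions 2.1 and 2.2 lead to the following theorem.

**Theorem 2.3.** *Let $A$ be a copositive matrix of order $n$ with $\iota(A)\le k$, and let $x\in\mathbb R^n_+$. There is a positive unit vector $z$ such that, with $D=\operatorname{Diag}(x_i/z_i)$,*
$$\operatorname{tr}(DAD)_-\le\kappa\Big(x^TAx+\sum_iA_{ii}x_i^2\Big).$$

*Proof.* Take $z$, $B$ and $\Pi$ from Proposition 2.1. Apply Proposition 2.2 with $s=32k\ln(32n/k)$, so that $\eta=k/(8n)\le1/8$. If $\Pi$ projects onto the range of $B_-$, put $y=\Pi\zeta-\xi$. Otherwise, put $y=\zeta-(\Pi\zeta-\xi)$. In both cases, $\mathbb Ey=0$ and $4z+y\ge0$, and
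$$B_+^{1/2}y=\pm B_+^{1/2}\xi,\qquad B_-^{1/2}y=B_-^{1/2}(\zeta\pm\xi).$$
Using copositivity of $B$ and the inequality $\|u+v\|^2\ge\frac12\|u\|^2-\|v\|^2$, we get
$$0\le\mathbb E\,(4z+y)^TB(4z+y)\le16z^TBz+\frac\eta s\operatorname{tr}B_+-\frac{1/2-\eta}s\operatorname{tr}B_-.$$
Substitute $\operatorname{tr}B_+=\operatorname{tr}B+\operatorname{tr}B_-$. Since $1/2-2\eta\ge1/4$, this gives
$$\operatorname{tr}B_-\le64s\,z^TBz+4\eta\operatorname{tr}B.$$
Here $64s=\kappa$ and $z^TBz=x^TAx$. Finally, $A_{ii}\ge0$ and $z_i^2\ge1/(2n)$ imply $4\eta\operatorname{tr}B\le k\sum_iA_{ii}x_i^2$. $\square$

The factor $k$ in $\kappa$ cannot be avoided.

**Example 2.4.** Let $A$ be the direct sum of $k$ copies of $\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and let $x$ be the all-ones vector. Then $\iota(A)=k$, the diagonal of $A$ is zero, and every positive unit vector $z$ gives
$$\operatorname{tr}(DAD)_-=\sum_{j=1}^k\frac1{z_{2j-1}z_{2j}}\ge\sum_{j=1}^k\frac2{z_{2j-1}^2+z_{2j}^2}\ge2k^2=k\,x^TAx.$$

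## 3. Graphs defined by linear constraints.

In this section, we construct linear constraints over a finite field that are locally consistent, although few of them can hold simultaneously. The method is that of [7, 14, 15], and the associated graph is that of [6]. We give the proofs because we need estimates that are uniform in $k$.

Assume that $\nu=n/k$ exceeds a sufficiently large absolute constant. Let $h\ge4$ be the least integer with $h^{h^2}\ge\nu$, and let $q$ be a prime with $2h^2\le q\le4h^2$. Put
$$Q=q^{2h},\qquad m=\lfloor n/Q\rfloor,\qquad N=kQ^4,\qquad w=kQ^3,\qquad L=\lceil\log_2(4\nu)\rceil.$$
Minimality of $h$ gives $h^2\ln h=O(\ln\nu)$, and hence
$$\ln Q=O\big(\sqrt{\ln\nu\,\ln\ln\nu}\big).\tag{3.1}$$
In particular, $Q\le\nu\le n$ and $m\ge n/(2Q)$. Since $h\ge4$ and $q\ge2h^2$,
$$m/N\le\nu\le q^{h^2-h-2}\le q^{q-2h}.\tag{3.2}$$
The numbers $q$, $L$ and $\kappa/k$ are bounded by a fixed polynomial in $h$, whereas $Q\ge h^{4h}$. Thus, for large $\nu$,
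$$2\kappa qQ^2L+3(k+2)q\le w.\tag{3.3}$$

Consider $qN$ variables $y_{j,v}$ with values in $\mathbb F_q$, indexed by $j\in\mathbb F_q$ and $v\in\{1,\dots,N\}$. For $c=1,\dots,m$ and $j\in\mathbb F_q$, choose $v(c,j)\in\{1,\dots,N\}$ and $b(c,j)\in\mathbb F_q$. *Constraint $c$* requires that some polynomial $p\in\mathbb F_q[t]$ of degree less than $2h$ satisfy
$$y_{j,v(c,j)}=b(c,j)+p(j)\quad\text{for all }j\in\mathbb F_q.$$
It involves a set $T_c$ of $q$ variables, and its solutions form an affine subspace of $\mathbb F_q^{T_c}$ with $Q$ elements.

**Proposition 3.1.** *The constraints can be chosen so that the following conditions all hold:*

*(a) every assignment satisfies fewer than $q^2N$ constraints,*

*(b) any $r\le2w$ constraints together involve at least $(q-h)r$ variables,*

*(c) at most $4qm^2/N$ ordered pairs of distinct constraints share a variable.*

*Proof.* Make all choices independently and uniformly. We show that each condition fails with probability at most $1/4$.

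A fixed assignment satisfies the constraints independently, each with probability $q^{2h-q}$. By (3.2), $mq^{2h-q}\le N$. So (a) fails with probability at most
$$q^{qN}(e/q^2)^{q^2N}\le(q2^{-q})^{qN}\le1/4.$$

For (b), fix $r$ constraints with $1\le r\le 2w$, and reveal their $qr$ variables one at a time. Each repeats an earlier variable with conditional probability at most $r/N$. The probability of at least $hr$ repetitions is therefore at most
$$\binom{qr}{hr}(r/N)^{hr}\le(qr/N)^{hr}.$$
Note that $qr/N\le2q/Q\le q^{-h}$. By (3.2), the sum of these probabilities over all sets of $r$ constraints is at most
$$\Big(\frac{em}r\Big)^r\Big(\frac{qr}N\Big)^{hr}=\Big(eq\,\frac mN\Big(\frac{qr}N\Big)^{h-1}\Big)^r\le(e/q)^r.$$
As $q\ge32$, the sum over $r\ge1$ is less than $1/4$.

Finally, two distinct constraints share a variable with probability at most $q/N$. So the claim for (c) follows from Markov's inequality. $\square$

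Fix such constraints. Define a graph $G$ with one vertex $(c,a)$ for each constraint $c$ and each solution $a\in\mathbb F_q^{T_c}$ of $c$. Two of these vertices are adjacent if they disagree on a common variable. Add $n-mQ$ further vertices, each adjacent to all other vertices. A stable set among the vertices $(c,a)$ uses each constraint at most once, and its members extend to a common assignment. Hence
$$\alpha(G)<q^2N.\tag{3.4}$$
For $i=(c,a)$, let $f_i$ be the indicator function of $y|_{T_c}=a$. For the additional vertices, let $f_i=0$.

Next we define the local distributions. A *check* of $c$ is a linear form on $T_c$ that is constant on the solutions of $c$. The checks form a subspace of index $Q$ in the space of forms on $T_c$. By polynomial interpolation, a nonzero check involves at least $2h+1$ variables.

A *derivation* of a linear form $\ell$ is a representation $\ell=\sum_cg_c$ in which each $g_c$ is a check of $c$. Its *length* is the number of nonzero $g_c$. Its *value* is the sum of the constants that the $g_c$ take on the solutions of their constraints. We claim that
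$$\text{a form with a derivation of length }r\le2w\text{ involves at least }r\text{ variables.}\tag{3.5}$$
Indeed, the nonzero checks contain at least $(2h+1)r$ occurrences of variables. A variable lying in $t\ge2$ of the $r$ sets $T_c$ accounts for at most $t\le2(t-1)$ occurrences. By Proposition 3.1(b), such variables account for at most $2hr$ occurrences in total. The remaining occurrences cannot cancel, which proves (3.5).

For a set $S$ of at most $w$ variables, let $\Lambda_S$ consist of the forms on $S$ with a derivation of length at most $w$. This derivation is unique, by (3.5) applied to the difference of two derivations. The sum of the derivations of two members of $\Lambda_S$ has length at most $2w$, and hence at most $|S|\le w$ by (3.5). So $\Lambda_S$ is a subspace on which the value is linear. Consequently,
$$\Omega_S:=\{\sigma\in\mathbb F_q^S\mid\ell(\sigma)\text{ equals the value of }\ell\text{ for all }\ell\in\Lambda_S\}$$
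is a nonempty affine space, and the forms that are constant on it are exactly those in $\Lambda_S$. Its elements satisfy every constraint $c$ with $T_c\subseteq S$.

If $S\subseteq S'$ and $|S'|\le w$, then the members of $\Lambda_{S'}$ supported on $S$ are exactly those of $\Lambda_S$, with the same values. Thus, restriction maps $\Omega_{S'}$ onto $\Omega_S$ and preserves the uniform distribution.

Let $\sigma\in\Omega_S$, and let $\varphi$ be a function of a set $U$ of variables with $|S\cup U|\le w$. We write $\mathbb E_\sigma\varphi$ for the average of $\varphi$ over the extensions of $\sigma$ in $\Omega_{S\cup U}$. This average does not change when $U$ is enlarged within the size limit. Hence, functions that together with $S$ involve at most $w$ variables can be treated as ordinary random variables.

For a linear form $\ell$, let $\chi_\ell(y)=\exp(2\pi\sqrt{-1}\,\ell(y)/q)$. Suppose that $|S|+3d\le w$. Call two forms, each involving at most $d$ variables, *equivalent* if their difference is constant on the extensions of $\sigma$. This is an equivalence relation, because any three such forms can be considered jointly.

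**Proposition 3.2.** *Let $\sigma\in\Omega_S$ and $|S|+3d\le w$. Let $\mathcal L$ contain one form from each equivalence class. If each of the functions $\varphi,\varphi'$ depends on at most $d$ variables, then*
$$\mathbb E_\sigma(\varphi\overline{\varphi'})=\sum_{\ell\in\mathcal L}\mathbb E_\sigma(\varphi\overline{\chi_\ell})\ \overline{\mathbb E_\sigma(\varphi'\overline{\chi_\ell})}.$$
*In particular, the matrix $\big(\mathbb E_\sigma(\varphi_i\overline{\varphi_j})\big)_{i,j}$ is positive semidefinite for every finite family of such functions.*

*Proof.* By Fourier expansion, it suffices to take $\varphi=\chi_g$ and $\varphi'=\chi_{g'}$. A linear form on an affine space is either constant or uniformly distributed. So both sides vanish if $g$ and $g'$ are inequivalent. Otherwise, let $\ell$ be their common representative. On the extensions of $\sigma$, we have $\chi_g=\omega\chi_\ell$ and $\chi_{g'}=\omega'\chi_\ell$ for constants $\omega,\omega'$. Both sides then equal $\omega\overline{\omega'}$. $\square$

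## 4. Sums of copositive matrices with at most $k$ positive or at most $k$ negative eigenvalues.

We keep the setting of Section 3. For $\sigma\in\Omega_S$ with $|S|+3q\le w$, define a vector $x_\sigma\in[0,1]^n$ and a matrix $X_\sigma$ by
$$(x_\sigma)_i=\mathbb E_\sigma f_i,\qquad(X_\sigma)_{ij}=\mathbb E_\sigma(f_if_j).$$
Conditioning on more variables reduces correlations, an idea used for rounding semidefinite relaxations in [1]. Here, the scaling of Theorem 2.3 selects the variables on which to condition.

**Proposition 4.1.** *Let $A$ be copositive with $\iota(A)\le k$. Let $\sigma\in\Omega_S$, where $|S|+2\kappa qQ^2+3q\le w$. There is a set $S'\supseteq S$ with $|S'|\le|S|+2\kappa qQ^2$ such that a uniformly random extension $\tau\in\Omega_{S'}$ of $\sigma$ satisfies $\mathbb E\,x_\tau=x_\sigma$, $\mathbb E\,X_\tau=X_\sigma$ and*
$$\mathbb E\,x_\tau^TAx_\tau\le\big\langle A,\,X_\sigma+\tfrac12\operatorname{Diag}(x_\sigma)\big\rangle+\tfrac12x_\sigma^TAx_\sigma.$$

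*Proof.* Write $x=x_\sigma$, and take $z$ and $D$ from Theorem 2.3. Apply Proposition 3.2 with $d=q$. For $\ell\in\mathcal L$, define $v_\ell\in\mathbb C^n$ by $(v_\ell)_i=\mathbb E_\sigma(f_i\overline{\chi_\ell})$. Then
$$X_\sigma=\sum_{\ell\in\mathcal L}v_\ell v_\ell^*,\qquad|(v_\ell)_i|\le x_i.$$
For $i=(c,a)$, the entry $(v_\ell)_i$ vanishes unless $\ell$ is equivalent to a form on $T_c$. Two forms on $T_c$ that differ by a check are equivalent. Thus, each index $i$ lies in the support of at most $Q$ of the vectors $v_\ell$.

Define the weight of $\ell$ as the sum of $z_i^2$ over the support of $v_\ell$. Call $\ell$ *heavy* if its weight exceeds $1/(2\kappa Q)$, and *light* otherwise. The weights sum to at most $Q$, so there are at most $2\kappa Q^2$ heavy forms. Let $S'$ consist of $S$ and all variables of the heavy forms. Then $S'$ has the required size, and the two identities follow from consistency of the local distributions.

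Consider
$$V:=X_\sigma-\mathbb E\,x_\tau x_\tau^T=\mathbb E\,(X_\tau-x_\tau x_\tau^T).$$
Proposition 3.2, applied at $\tau$ to the functions $f_i-(x_\tau)_i$, shows that $V\succeq0$.

To bound $V$ from above, fix $u\in\mathbb R^n$. The characters $\chi_\ell$ of the heavy forms are orthonormal functions of $\tau$, and they satisfy $\mathbb E\big[(u^Tx_\tau)\overline{\chi_\ell(\tau)}\big]=u^Tv_\ell$. Bessel's inequality gives
$$\mathbb E\,(u^Tx_\tau)^2\ge\sum_{\ell\text{ heavy}}|u^Tv_\ell|^2.$$
By Cauchy–Schwarz, it follows that
$$u^TVu\le\sum_{\ell\text{ light}}|u^Tv_\ell|^2\le\frac1{2\kappa Q}\sum_{\ell\text{ light}}\ \sum_{i:\,(v_\ell)_i\ne0}\frac{u_i^2x_i^2}{z_i^2}\le\frac1{2\kappa}\,u^TD^2u.$$
So $0\preceq2\kappa V\preceq D^2$. The rows of $V$ with $x_i=0$ vanish, and therefore $2\kappa V=DWD$ for some $0\preceq W\preceq I$. Theorem 2.3 now yields
$$\langle A,V\rangle=\frac{\langle DAD,W\rangle}{2\kappa}\ge-\frac{\operatorname{tr}(DAD)_-}{2\kappa}\ge-\frac12\Big(x^TAx+\sum_iA_{ii}x_i^2\Big).$$
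Since $A_{ii}\ge0$ and $x_i^2\le x_i$, the claimed inequality follows. $\square$

The set $S'$ depends on $A$. After iteration, however, we obtain one matrix that works for all $A$. Let $x$ and $X$ denote $x_\sigma$ and $X_\sigma$ for the empty assignment $\sigma$, and put
$$Y:=X+\tfrac12\operatorname{Diag}(x)+2^{-L}xx^T.$$

**Proposition 4.2.** *We have $\langle A,Y\rangle\ge0$ for every $A\in\mathcal C_k+\mathcal K^{(k)}$.*

*Proof.* First, let $A$ be copositive with $\iota(A)\le k$. Starting from the empty assignment $\sigma_0$, apply Proposition 4.1 repeatedly to obtain random assignments $\sigma_1,\dots,\sigma_L$. At each step, the new variables are chosen according to the current assignment. By (3.3), the size condition holds throughout.

Put
$$F_j=\mathbb E\,x_{\sigma_j}^TAx_{\sigma_j},\qquad\gamma=\big\langle A,X+\tfrac12\operatorname{Diag}(x)\big\rangle.$$
Copositivity gives $F_j\ge0$. Since $\mathbb E\,x_{\sigma_j}=x$ and $\mathbb E\,X_{\sigma_j}=X$, we also have $F_{j+1}\le\gamma+F_j/2$. If $\gamma<0$, then
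$$0\le F_L\le\gamma\sum_{j=0}^{L-1}2^{-j}+2^{-L}F_0\le\gamma+2^{-L}F_0=\langle A,Y\rangle.$$
If $\gamma\ge0$, then $\langle A,Y\rangle\ge0$ is immediate. By linearity and continuity, the inequality holds on $\mathcal C_k$.

Now let $A\in\mathcal K^{(k)}$. Define a linear functional on the polynomials in $t_1,\dots,t_n$ of degree at most $2k+4$ by sending each monomial $t_{i_1}\cdots t_{i_r}$ to $\mathbb E_{\sigma_0}(f_{i_1}\cdots f_{i_r})$. By (3.3) and Proposition 3.2 with $d=(k+2)q$, this functional is nonnegative on squares of polynomials of degree at most $k+2$.

We have $f_i^2=f_i$, and $\sum_af_{(c,a)}=1$ on $\Omega_S$ whenever $T_c\subseteq S$. So the functional maps $(\sum_it_i^2)^k\sum_{i,j}A_{ij}t_i^2t_j^2$ to $m^k\langle A,X\rangle$. Hence $\langle A,X\rangle\ge0$. The other two terms of $\langle A,Y\rangle$ are nonnegative because $A$ is copositive. $\square$

We can now determine the worst-case ratio of $\vartheta_k$ to $\alpha$.

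**Theorem 4.3.** *There are absolute constants $c_0$ and $\nu_0\ge3$ such that the following hold for all integers $1\le k\le n$, with $\nu=n/k$:*

*(a) Every graph $G$ on $n$ vertices satisfies $\vartheta_k(G)\le\lceil n/(2k+1)\rceil\,\alpha(G)$.*

*(b) If $\nu\ge\nu_0$, then some graph $G$ on $n$ vertices satisfies*
$$\vartheta_k(G)\ge\nu\,e^{-c_0\sqrt{\ln\nu\,\ln\ln\nu}}\,\alpha(G).$$
*This remains true if $\mathcal C_k$ is replaced by $\mathcal C_k+\mathcal K^{(k)}$ in the definition of $\vartheta_k$.*

*Proof.* For (a), partition the vertices into $r=\lceil n/(2k+1)\rceil$ sets of size at most $2k+1$, with indicator vectors $u_1,\dots,u_r$. By (1.1), the matrix $\alpha(G)(I+A_G)-J$ is copositive. Let $M_j$ be its principal submatrix on the $j$-th set, padded with zeros. Then
$$r\alpha(G)(I+A_G)-J=r\sum_jM_j+\Big(r\sum_ju_ju_j^T-J\Big)+M',$$
where $M'$ is nonnegative. The matrix in parentheses is positive semidefinite by Cauchy–Schwarz. So every term belongs to $\mathcal C_k$.

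For (b), take the graph of Section 3. We have $\sum_af_{(c,a)}=1$ under the local distributions, and $f_if_j=0$ for adjacent $i,j$. Therefore,
$$\langle I,X\rangle=\sum_ix_i=m,\qquad\langle A_G,X\rangle=0,\qquad\langle J,X\rangle=m^2.$$
An ordered pair of constraints contributes at most $1$ to $x^T(I+A_G)x$, and it contributes nothing if the two constraints share no variable. By Proposition 3.1(c) and $m/N\le\nu/Q^5$,
$$x^T(I+A_G)x\le m+4qm^2/N\le2\nu m.$$
As $2^L\ge4\nu$, we obtain
$$0<\langle I+A_G,Y\rangle\le2m,\qquad\langle J,Y\rangle\ge m^2.$$
If $t(I+A_G)-J\in\mathcal C_k+\mathcal K^{(k)}$, then Proposition 4.2 gives $t\ge m/2\ge n/(4Q)$. By (3.4),
$$\frac t{\alpha(G)}\ge\frac\nu{4q^2Q^5}\ge\frac\nu{Q^6}.$$
The claim follows from (3.1). $\square$

If the error is measured by a diagonal shift, the upper and lower bounds agree up to a constant factor.

**Theorem 4.4.** *There is an absolute constant $c_1$ such that the following hold for all integers $1\le k\le n$:*

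*(a) Every copositive matrix $A$ of order $n$ with unit diagonal satisfies $A+\frac n{2k}I\in\mathcal C_k$.*

*(b) If $n\ge c_1k$, then some copositive matrix $A$ of order $n$ with unit diagonal satisfies $A+tI\notin\mathcal C_k$ for all $t\le\lfloor n/(c_1k)\rfloor$.*

*Proof.* Part (a) is clear if $n\le2k+1$. Otherwise, average the principal submatrices of $A$ of order $2k+1$, each padded with zeros. This multiplies the diagonal entries by $(2k+1)/n$ and the other entries by $2k(2k+1)/(n(n-1))$. Hence $A+\big(\frac{n-1}{2k}-1\big)I\in\mathcal C_k$, and (a) follows because $I\in\mathcal C_k$.

For (b), choose an integer $c_1\ge\nu_0$ such that the factor in Theorem 4.3(b) exceeds $2$ at $\nu=c_1$. For every $k$, there is then a graph $G$ on $c_1k$ vertices with $\vartheta_k(G)>2\alpha$, where $\alpha=\alpha(G)$. A complete graph has $\vartheta_k=1$, so $\alpha\ge2$. The matrix
$$M=\frac{\alpha(I+A_G)-J}{\alpha-1}$$
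is copositive and has unit diagonal. The matrix $2\alpha(I+A_G)-J$ is not in $\mathcal C_k$, and it is the sum of $(\alpha-1)(M+I)$ and a nonnegative matrix. Thus $M+I\notin\mathcal C_k$.

Let $r=\lfloor n/(c_1k)\rfloor$, and let $\mathbf 1\in\mathbb R^r$ be the all-ones vector. Put
$$A=(M\otimes\mathbf 1\mathbf 1^T)\oplus I_{n-rc_1k},\qquad P=\begin{bmatrix}I_{c_1k}\otimes\mathbf 1\\0\end{bmatrix}.$$
Then $A$ is copositive with unit diagonal, and $P^T(A+rI)P=r^2(M+I)$. By (1.2), $A+rI\notin\mathcal C_k$. Since $I\in\mathcal C_k$, the same holds for every smaller shift. $\square$

## 5. Conclusion.

We studied the cone generated by the copositive matrices with at most $k$ positive or at most $k$ negative eigenvalues. For large $n/k$, it needs a diagonal shift of order $n/k$ to cover all copositive matrices with unit diagonal, and its worst-case ratio for the stability number is $(n/k)^{1-o(1)}$. So even a complete extension of [8] to $k=o(n)$ eigenvalues would not give, by taking sums, an approximation of the copositive cone with bounded error in either sense.

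The examples come from a probabilistic construction, and the constants are large. We do not know whether the subpolynomial factor between the two bounds of Theorem 4.3 can be reduced to a power of $\ln(n/k)$.
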